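\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xeq}{\mathcal{X}_{\rm eq}}
\newcommand{\Xtr}{\mathcal{X}_{\rm tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Exact Worst-Case Stability Region, Rate and Perception Gain\\ of Sampled-Data Projected Gradient Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by control from camera data, we study a sampled-data projected gradient controller that steers a nonlinear plant toward a moving optimizer using learned state estimates. The plant is exponentially stable, with a quadratically bounded Lyapunov function. The input set is compact and convex. The steady-state costs are smooth and strongly convex, and may change arbitrarily between samples. We determine, in closed form, all sampling periods and step sizes that guarantee local input-to-state stability for every problem with given Lyapunov, Lipschitz and convexity constants. Inside this region, for solutions that remain where the perception map is accurate, we find the exact worst-case convergence rate and the exact worst-case root-mean-square gain from perception error to input tracking error. We also find the asymptotic peak gain within a factor of five. At every point outside the region, some plant with three states oscillates forever, although perception is perfect and the optimizer is constant. These results correct and sharpen the main theorem of Cothren, Bianchin, Dean and Dall'Anese.
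\end{abstract}

\section{Introduction}

Autonomous systems often have to be controlled from images or other high-dimensional data. Such data arrive at discrete times and reveal the state only through a learned, imperfect map. When the goal is to hold the system near the minimizer of a changing cost, a natural controller takes one projected gradient step per observation. Its designer chooses a sampling period $\tau$ and a step size $\eta$. This paper determines which choices are safe in the worst case, and what performance they deliver.

Optimization algorithms have been analyzed as continuous-time feedback controllers in \cite{colombino,hauswirth,bianchin,bianchi}, and with perception in the loop in \cite{cothrenCT}. Sampled-data loops were treated by small-gain arguments in \cite{belgioioso1,belgioioso2}, and low-gain projected integral control in discrete time was studied in \cite{simpson}. More recent work uses hybrid models \cite{chuy}, contraction theory \cite{chen,lauand} and operator theory \cite{carnevale}. These papers give sufficient conditions for stability. The likely conservatism of such conditions is noted in \cite[Remark~4]{belgioioso1}.

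Our starting point is Theorem~1 of Cothren, Bianchin, Dean and Dall'Anese \cite{source}. Let $d_1,d_2,d_3$ be the Lyapunov constants of the plant, and let the steady-state cost be $\mu$-strongly convex with an $\ell$-Lipschitz gradient. That theorem asserts local input-to-state stability (ISS) with respect to perception error, optimizer drift and disturbance variation whenever
\begin{equation}\label{eq:old}
\tau>\tau_\star:=\frac{1}{d_3}\log\frac{d_2}{d_1},\qquad 0<\eta<\frac{2\mu}{\ell^2}.
\end{equation}
For the same controller, we show that the exact worst-case condition is
\begin{equation}\label{eq:region}
\tau>\tau_\star,\qquad 0<\eta<\eta_\star(\beta):=\frac{2}{\ell+2\beta+(\beta-\mu)_+^2/\mu},
\end{equation}
where $\beta$, defined in \eqref{eq:beta}, measures the accumulated effect of plant transients on the gradient. The worst case is taken over all plants, costs and input sets with the given constants. When $\beta\le\sqrt{\mu\ell}$, condition \eqref{eq:region} allows steps of order $1/\ell$ instead of $\mu/\ell^2$. When $\tau$ is close to $\tau_\star$, it shows that \eqref{eq:old} is not sufficient. Under \eqref{eq:region} we prove tracking bounds whose rate and root-mean-square perception gain cannot be improved for this class. We also show how the region grows if the Lipschitz constants of the vector field are known, if the costs are convex and the steady-state map is affine, or if the gradients vary slowly.

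The proofs draw on several known ideas. The one-period estimate for the plant is a variant of \cite[Lemma~1]{belgioioso1}. Combining sector inequalities into a quadratic Lyapunov function, and refuting convergence with a periodic orbit, follow \cite{lessard}; see also \cite{colombino}, and \cite{jakob} for time-varying costs. Bounding gradient errors by past step lengths is classical for delayed iterations \cite{bertsekas}. What is new is a choice of multipliers for the sampled-data loop that loses nothing, together with plants and costs that attain the resulting bounds.

We illustrate the results on a planar positioning problem.

\section{Problem Formulation}

We work in the setting of \cite{source}.\footnote{\emph{Notation.} $\|\cdot\|$ is the Euclidean norm, $\mathcal B(r)$ and $\mathcal B[r]$ are the open and closed balls about the origin, and $\Pi$ is the Euclidean projection onto $\U_c$. We write $a_+=\max\{a,0\}$ and $\rms(a_k)=\limsup_{N\to\infty}(N^{-1}\sum_{k=1}^N\|a_k\|^2)^{1/2}$. A function is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero.} The plant is
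\begin{equation}\label{eq:plant}
\dot x=f(x,u,w),
\end{equation}
where $f$ is continuously differentiable and Lipschitz on an open set $\X\times\U\times\W\subseteq\R^{n_x}\times\R^{n_u}\times\R^{n_w}$, with constants $L_x$ and $L_u$ in its first two arguments. Inputs lie in a compact convex set $\U_c\subset\U$. After shrinking $\U$, we may take it to be convex. The unknown disturbance $w$ is Lipschitz in time and takes values in a compact set $\W_c\subset\W$.

\begin{assumption}\label{as:h}
For constant $(u,w)$ the plant has a unique equilibrium $h(u,w)=h_u(u)+h_w(w)$. The map $h$ is continuously differentiable, and $h_u$ is $\ell_h$-Lipschitz with $\ell_h>0$.
\end{assumption}

Let $H(u)$ be the Jacobian of $h_u$, let $\Xeq=h(\U_c\times\W_c)$, and fix $r>0$ with $\X_r:=\Xeq+\mathcal B(r)\subseteq\X$.

\begin{assumption}\label{as:V}
There are a continuously differentiable function $V$ on $\X_r\times\U\times\W$, constants $d_1,d_2,d_3>0$ and $\sigma_w\in\mathcal K$ such that
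\[
d_1\|x-h(u,w)\|^2\le V(x,u,w)\le d_2\|x-h(u,w)\|^2,
\]
and $\dot V\le-d_3V+\sigma_w(\|\dot w\|)$ almost everywhere along solutions in $\X_r$ with constant input.
\end{assumption}

\subsection{Observation and Perception Maps}

The controller sees only $\zeta=q(x)$, where $q$ is unknown. A map $\hat p$, such as a neural network trained on pairs $(x,q(x))$, converts observations into state estimates.

\begin{assumption}\label{as:p}
For some $r_{\rm tr}\in(0,r)$ and $\varepsilon\ge0$, we have $\|\hat p(q(x))-x\|\le\varepsilon$ on $\Xtr:=\Xeq+\mathcal B[r_{\rm tr}]$.
\end{assumption}

In \cite{source}, $\varepsilon$ is the sum of the error of an ideal perception map and the uniform error with which the network approximates that map.

\subsection{Regulation to Time-Varying Optimizers}

Write $x_k=x(k\tau)$ and $w_k=w(k\tau)$. At time $k\tau$ we are given differentiable input and state costs $\phi_k$ and $\psi_k$. The target is
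\[
u_k^*=\arg\min_{u\in\U_c}\Phi_k(u),\qquad \Phi_k(u):=\phi_k(u)+\psi_k(h(u,w_k)),\qquad x_k^*=h(u_k^*,w_k).
\]

\begin{assumption}\label{as:cost}
There are $\ell_x>0$ and $0<\mu\le\ell$ such that, for every $k$, the gradient $\nabla\psi_k$ is $\ell_x$-Lipschitz on $\Xtr+\mathcal B[\varepsilon]$, and $\Phi_k$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient on $\U$.
\end{assumption}

No relation between successive costs is assumed. An \emph{instance} is a plant, disturbance, input set, cost sequence and perception map that satisfy Assumptions~\ref{as:h}--\ref{as:cost} with prescribed constants $(d_1,d_2,d_3,\ell_h,\ell_x,\mu,\ell)$.

\begin{problem}[Worst-case tuning]
Find all $(\tau,\eta)$ for which the controller of Section~\ref{sec:ctrl} tracks $(u_k^*,x_k^*)$ on every instance. For these pairs, find the worst-case convergence rate and sensitivity to perception error.
\end{problem}

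\begin{remark}[The constant $\ell$]\label{rem:ell}
In \cite{source}, $\nabla\phi_k$ is $\ell_u$-Lipschitz, and $\ell=\ell_u+\ell_x\ell_h^2$ is used as the Lipschitz constant of $\nabla\Phi_k$. This is automatic when $h_u$ is affine. In general the curvature of $h_u$ also contributes, so we assume the Lipschitz bound directly. Remark~\ref{rem:split} shows that imposing the convention of \cite{source} does not move the boundary of the stability region.
\end{remark}

\section{Perception-Based Sampled-Data Regulation}\label{sec:ctrl}

We analyze Algorithm~1 of \cite{source} without modification. Starting from $u_0\in\U_c$, it sets
\begin{equation}\label{eq:loop}
u_k=\Pi\big(u_{k-1}-\eta\Psi_k(u_{k-1},\hat x_k)\big),\qquad \hat x_k=\hat p(q(x_k)),\qquad k\ge1,
\end{equation}
where $\Psi_k(u,x)=\nabla\phi_k(u)+H(u)^\top\nabla\psi_k(x)$. The input is held at $u_k$ on $[k\tau,(k+1)\tau)$.

Since $\Psi_k(u,h(u,w_k))=\nabla\Phi_k(u)$, this is a projected gradient method with two sources of error. One is perception. The other is the plant transient, which the controller excites through its own steps.

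The assumptions are local, so we call a solution \emph{confined} if it exists for all $t\ge0$ and stays in $\Xtr$. Theorem~\ref{thm:main}(iii) gives explicit conditions for confinement.

\section{Stability and Tracking Analysis}

Set
\begin{equation}\label{eq:beta}
K=\sqrt{d_2/d_1},\qquad c=Ke^{-d_3\tau/2},\qquad b=\ell_x\ell_h^2,\qquad \beta=\frac{bc}{1-c}.
\end{equation}
Here $\beta$ is defined for $c<1$, which is equivalent to $\tau>\tau_\star$. The gains will be expressed through
\begin{equation}\label{eq:mueta}
\mu_\eta=\begin{cases}
\mu-\dfrac{\eta\beta^2}{2-\eta(\ell+\mu)},&\eta(\ell+\mu+\beta)\le2,\\[3mm]
\dfrac2\eta-\ell-2\beta,&\text{otherwise.}
\end{cases}
\end{equation}
For the rate, let $\alpha=1-\eta(\ell+\mu)/2$ and $\chi=\eta(\ell-\mu)/2$. For $\lambda\in(c,1]$ define
\begin{equation}\label{eq:F}
B_\lambda=\frac{\eta bc}{\lambda-c},\qquad F(\lambda,\theta)=\alpha\cos\theta+\chi+B_\lambda|\lambda e^{i\theta}-1|,\qquad F(\lambda)=\max_{0\le\theta\le\pi}F(\lambda,\theta).
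\end{equation}
The optimizer drift, perception error, disturbance variation and initial error are measured by
\begin{gather*}
\Delta_k=\|u_k^*-u_{k-1}^*\|,\qquad \Delta=\sup_k\Delta_k,\qquad \varepsilon_k=\|\hat x_k-x_k\|,\\
\omega=\sqrt{\frac{\sigma_w(\operatorname{ess\,sup}\|\dot w\|)}{d_1d_3}},\qquad \bar\omega=\frac{\omega}{1-c},\qquad z_0=\|u_0-u_0^*\|+\frac{\|x_0-h(u_0,w_0)\|}{\ell_h}.
\end{gather*}

\begin{theorem}[Tracking bounds]\label{thm:main}
Let Assumptions~\ref{as:h}--\ref{as:cost} and condition \eqref{eq:region} hold. Then $\mu_\eta>0$, and $F(\lambda)=\lambda$ has exactly one root $\lambda_\star\in(c,1)$. Put
\[
E=\frac{\Delta+\sqrt2\,\eta\ell_x\ell_h(\varepsilon+\bar\omega)}{1-\lambda_\star},\qquad
X_k=\frac{2\ell_h\lambda_\star^kz_0}{\lambda_\star-c}+\frac{2\ell_hE}{1-c}+\bar\omega .
\]
\begin{enumerate}
\item[(i)] Every confined solution satisfies, for $k\ge0$ and $t\in[k\tau,(k+1)\tau]$,
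\begin{align}
\|u_k-u_k^*\|&\le\lambda_\star^kz_0+E,\label{eq:ubound}\\
\|x(t)-h(u_k^*,w(t))\|&\le KX_k+\omega+\ell_h(\lambda_\star^kz_0+E).\label{eq:xbound}
\end{align}
\item[(ii)] Every confined solution satisfies
\begin{align}
\rms(u_k-u_k^*)&\le\frac1{\mu_\eta}\Big(\frac{\rms(\Delta_k)}{\eta}+\ell_x\ell_h\big(\rms(\varepsilon_k)+\bar\omega\big)\Big),\label{eq:rms}\\
\limsup_{k\to\infty}\|u_k-u_k^*\|&\le\frac5{\mu_\eta}\Big(\frac{\Delta}{\eta}+\ell_x\ell_h(\varepsilon+\bar\omega)\Big).\label{eq:peak}
\end{align}
\item[(iii)] The solution is confined if
\[
K\min\Big\{X_0,\ \|x_0-h(u_0,w_0)\|+\bar\omega+\frac{\ell_h\operatorname{diam}\U_c}{1-c}\Big\}+\omega<r_{\rm tr}.
\]
\end{enumerate}
\end{theorem}

The condition in (iii) holds when $z_0,\Delta,\varepsilon$ and $\omega$ are small. The loop is therefore locally exponentially ISS, both at and between the sampling times. The bound \eqref{eq:rms} involves only the average perception error along the trajectory. The next theorem shows that the region, the rate and the perception gain in \eqref{eq:rms} are exact.

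\begin{theorem}[Converse]\label{thm:conv}
Fix positive constants $d_1\le d_2$, $d_3$, $\ell_h$, $\ell_x$, $\mu\le\ell$, $\tau$ and $\eta$.
\begin{enumerate}
\item[(i)] If \eqref{eq:region} fails, then for every $R>0$ some instance with $\varepsilon=0$ has a periodic solution with $\|u_k-u_k^*\|=R$ for all $k$.
\item[(ii)] If \eqref{eq:region} holds, then for every $R>0$ and every integer $k_0\ge1$, some instance with $\varepsilon=0$ has a solution with $\|u_k-u_k^*\|=R\lambda_\star^k$ for $0\le k\le k_0$.
\item[(iii)] If \eqref{eq:region} holds, then for every $\varepsilon>0$ some instance has a periodic solution with $\varepsilon_k=\varepsilon$ and $\|u_k-u_k^*\|=\ell_x\ell_h\varepsilon/\mu_\eta$ for all $k$.
\end{enumerate}
These instances have $n_u=2$, $n_x=3$, $w\equiv0$, $u_k^*\equiv0$, and quadratic costs of period two. The solutions are confined and start in $\Xeq$. In (i) and (ii), $z_0/R$ does not depend on $R$ or $k_0$. If $d_1=d_2$, the plant is linear and time-invariant, and (ii) holds for all $k$.
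\end{theorem}

Thus no guarantee for \eqref{eq:loop} that is uniform over instances can have a larger region, a smaller rate, or a perception gain below $\ell_x\ell_h/\mu_\eta$. A particular instance may behave better, and for $d_2>d_1$ the extremal plant depends on the amplitude and on $k_0$. We do not claim that the gains for $\Delta$ and $\omega$, or the factor $5$, are optimal.

\begin{remark}\label{rem:split}
By adding five states and increasing $\ell_h$ by an arbitrarily small amount, the instances of Theorem~\ref{thm:conv} can be given $\phi_k\equiv0$ without changing the input trajectories; see Part~4 of the proof. Since $\eta_\star$, $\lambda_\star$ and $\mu_\eta$ are continuous in $\ell_h$, they remain the worst-case values under the convention $\ell=\ell_u+\ell_x\ell_h^2$.
\end{remark}

To compare with \cite{source}, note that the proof given there needs a nonnegative $2\times2$ matrix $M_1$ to be Schur. Its diagonal entries are at least $1-\eta\mu$ and $c$, and the product of its off-diagonal entries is at least $\eta bc^2$. It can therefore be Schur only if $bc^2<\mu(1-c)$, whatever the step size. This inequality does not follow from \eqref{eq:old}, and Section~\ref{sec:app} gives an unstable loop that satisfies \eqref{eq:old}. Theorem~\ref{thm:main} instead provides admissible steps for every $\tau>\tau_\star$. Moreover, $\eta_\star\ge2/(3\ell)$ when $\beta\le\sqrt{\mu\ell}$, and $\eta_\star$ tends to the classical limit $2/\ell$ as $\tau\to\infty$.

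More information about the instance enlarges the region. We call the loop \emph{locally exponentially ISS with respect to} a quantity $\mathcal I$ if there are $C>0$ and $\lambda\in(0,1)$ such that, whenever $z_0+\mathcal I$ is small enough, the solution is confined and
\[
\|u_k-u_k^*\|+\|x_k-x_k^*\|\le C(\lambda^kz_0+\mathcal I)\qquad\text{for all }k.
\]

\begin{theorem}[Additional structure]\label{thm:extra}
Let Assumptions~\ref{as:h}--\ref{as:cost} hold.
\begin{enumerate}
\item[(i)] \emph{Any sampling period.} Given $\tau>0$, choose an integer $M\ge1$ with $c_M:=Ke^{-d_3M\tau/2}<1$, and set
\[
\Lambda=\ell_h+L_u(M-1)\tau e^{L_x(M-1)\tau},\qquad \bar\beta=\frac{\ell_x\ell_hc\Lambda}{c_M(1-c_M^{1/M})}.
\]
If $0<\eta<\eta_\star(\bar\beta)$, the loop is locally exponentially ISS with respect to $\Delta+\varepsilon+\omega$.

\item[(ii)] \emph{Convex costs.} Let $\tau>\tau_\star$ and let $h_u$ be affine. Let $\phi_k$ and $\psi_k$ be convex on $\R^{n_u}$ and $\R^{n_x}$, with $\ell_u$- and $\ell_x$-Lipschitz gradients. If
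\[
0<\eta<\frac{2}{\ell_u+b/(1-c)^2},
\]
the loop is locally exponentially ISS with respect to $\Delta+\varepsilon+\omega$. For every $\eta$ strictly above this bound, there are $\mu>0$ and an instance of this kind with $\Delta=\varepsilon=\omega=0$ that has a nonconstant periodic solution.

\item[(iii)] \emph{Slowly varying gradients.} Let $\tau>\tau_\star$ and $\Gamma=\sup_k\sup_{u\in\U_c}\|\nabla\Phi_k(u)-\nabla\Phi_{k-1}(u)\|$. If $0<\eta<2/(\ell+2\beta)$, the loop is locally exponentially ISS with respect to $\Gamma+\Delta+\varepsilon+\omega$. At $\eta=2/(\ell+2\beta)$, some instance with constant costs and $\varepsilon=\omega=0$ has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

Part (i) is only a sufficient condition. It is an explicit counterpart, for arbitrarily varying costs, of low-gain results such as \cite{simpson}. It is consistent with Theorem~\ref{thm:conv} because its step size depends on $L_x$ and $L_u$. Part (iii) uses the cost as a Lyapunov function, as \cite{hauswirth} does in continuous time. The bounds in (ii) and (iii) do not involve $\mu$. By comparison, for a fixed unconstrained cost and a discrete-time loop with slightly different timing, \cite[Proposition~1]{carnevale} certifies steps no larger than $(1-c)\mu/(b(\mu+\ell))$ in our notation. All proofs are in the appendix.

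\section{Application to Position Control}\label{sec:app}

Consider a planar position $x$ that follows a command $u\in\U_c=\mathcal B[1]$ through an underdamped inner loop:
\[
\dot x=\begin{bmatrix}-\log2&-\pi\\ \pi&-\log2\end{bmatrix}(x-u).
\]
With $V=\|x-u\|^2$ we have $d_1=d_2=\ell_h=1$, $\tau_\star=0$ and $c=2^{-\tau}$.

First take $\tau=1$, $\phi_k=0$, $\psi_k(x)=\|x\|^2/2$ and perfect perception. Then $\mu=\ell=\beta=1$, so \eqref{eq:old} admits every $\eta<2$, whereas $\eta_\star=2/3$. Near the origin the loop is
\[
x_{k+1}=-\tfrac12x_k+\tfrac32u_k,\qquad u_{k+1}=u_k-\eta x_{k+1}.
\]
In each coordinate, the characteristic polynomial is $z^2-\frac{1-3\eta}{2}z-\frac12$. Its value at $z=-1$ is $1-3\eta/2$, so it has a root below $-1$ for every $\eta>2/3$. Hence \eqref{eq:old} does not imply stability, even for a linear plant and a fixed convex cost.

Next take $c=0.1$, $\phi_k=0$, and way-point costs $\psi_k$ whose Hessians vary arbitrarily between $I$ and $100I$. Then $\mu=1$ and $\ell=b=100$. Condition \eqref{eq:old} requires $\eta<2\cdot10^{-4}$. Since $bc^2>\mu(1-c)$, the matrix $M_1$ is not Schur for any step size. Theorem~\ref{thm:main} certifies $\eta\le8.9\cdot10^{-3}$, and Theorem~\ref{thm:extra}(ii) extends this to $\eta<1.62\cdot10^{-2}$. At $\eta=5\cdot10^{-3}$, formulas \eqref{eq:mueta} and \eqref{eq:F} give $\mu_\eta\approx0.587$ and $\lambda_\star<0.9971$.

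\section{Conclusion}

For exponentially stable plants and arbitrarily varying smooth, strongly convex steady-state costs, we determined the worst-case stability region, convergence rate and root-mean-square perception gain of sampled-data projected gradient feedback. Switching between two costs with the same minimizer already produces the worst case. The exact peak gain and the exact gain for optimizer drift are not determined here. Our lower bounds also do not cover other controllers, such as the relaxed iteration of \cite{belgioioso1}.

\begin{thebibliography}{99}
\bibitem{belgioioso1} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, S.~Bolognani, J.~Lygeros and F.~D\"orfler. Sampled-data online feedback equilibrium seeking: Stability and tracking. \emph{IEEE Conference on Decision and Control}, 2021. arXiv:2103.13988.
\bibitem{belgioioso2} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, S.~Bolognani, R.~S. Smith, J.~Lygeros and F.~D\"orfler. Online feedback equilibrium seeking. arXiv:2210.12088, 2022.
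\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.
\bibitem{bianchi} M.~Bianchi and F.~D\"orfler. A stability condition for online feedback optimization without timescale separation. arXiv:2412.10964, 2024.
\bibitem{bianchin} G.~Bianchin, J.~Cort\'es, J.~I. Poveda and E.~Dall'Anese. Time-varying optimization of LTI systems via projected primal-dual gradient flows. arXiv:2101.01799, 2021.
\bibitem{carnevale} G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano and R.~Carli. Timescale separation through the lens of operator theory. arXiv:2608.02443, 2026.
\bibitem{chen} Y.~Chen, F.~Bullo and E.~Dall'Anese. Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC. arXiv:2505.18336, 2025.
\bibitem{chuy} O.~J. Chuy, M.~Hale and R.~Sanfelice. A hybrid systems model of feedback optimization for linear systems: Convergence and robustness. arXiv:2504.00321, 2025.
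\bibitem{colombino} M.~Colombino, E.~Dall'Anese and A.~Bernstein. Online optimization as a feedback controller: Stability and tracking. \emph{IEEE Transactions on Control of Network Systems}, 7:422--432, 2020.
\bibitem{cothrenCT} L.~Cothren, G.~Bianchin and E.~Dall'Anese. Online optimization of dynamical systems with deep learning perception. arXiv:2205.09574, 2022.
\bibitem{source} L.~Cothren, G.~Bianchin, S.~Dean and E.~Dall'Anese. Perception-based sampled-data optimization of dynamical systems. arXiv:2211.10020, 2022.
\bibitem{hauswirth} A.~Hauswirth, S.~Bolognani, G.~Hug and F.~D\"orfler. Timescale separation in autonomous optimization. \emph{IEEE Transactions on Automatic Control}, 66:611--624, 2021.
\bibitem{jakob} F.~Jakob and A.~Iannelli. A linear parameter-varying framework for the analysis of time-varying optimization algorithms. arXiv:2501.07461, 2025.
\bibitem{lauand} C.~Kalil Lauand, F.~Bullo and E.~Dall'Anese. Stochastic sampled-data systems with decision-dependent distributions: Online and simulation-based implementation. arXiv:2612.14112, 2026.
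\bibitem{lessard} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26:57--95, 2016.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{simpson} J.~W. Simpson-Porco. Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems. \emph{IEEE Control Systems Letters}, 6:788--793, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, let
\[
v_k=u_k-u_k^*,\qquad \tilde v_k=u_{k-1}-u_k^*,\qquad s_k=u_k-u_{k-1}=v_k-\tilde v_k,
\]
and let $\rho_k$, $\tilde\rho_k$, $\delta_k$ be their respective norms. Then $\tilde\rho_k\le\rho_{k-1}+\Delta_k$. The plant transients just before and just after an update are $e_k=x_k-h(u_{k-1},w_k)$ and $\tilde x_k=x_k-h(u_k,w_k)$.

\subsection*{Proof of Theorem~\ref{thm:main}}

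Part~1 collects one-step estimates, and Part~2 combines them. Until Part~2.c, the solution is assumed to lie in $\Xtr$ up to the time considered.

\medskip\noindent(\emph{Part 1.a: The plant.})
For a constant input $u\in\U_c$, Assumption~\ref{as:V} gives
\begin{equation}\label{eq:hold}
\|x(t)-h(u,w(t))\|\le Ke^{-d_3(t-t_0)/2}\|x(t_0)-h(u,w(t_0))\|+\omega .
\end{equation}
Hence $\|e_k\|\le c\|\tilde x_{k-1}\|+\omega$. Also $\|\tilde x_k\|\le\|e_k\|+\ell_h\delta_k$. By induction,
\begin{equation}\label{eq:e}
\|e_k\|\le c^k\|\tilde x_0\|+\bar\omega+\ell_h\sum_{j=1}^{k-1}c^{k-j}\delta_j .
\end{equation}
Define
\[
y_1=0,\qquad y_{k+1}=cy_k+\eta bc\,\delta_k,\qquad n_k=\eta\ell_x\ell_h\big(\varepsilon_k+\bar\omega+c^k\|\tilde x_0\|\big).
\]
Since $\Psi_k(u,\cdot)$ is $\ell_x\ell_h$-Lipschitz, \eqref{eq:loop} can be written as
\begin{equation}\label{eq:inexact}
u_k=\Pi\big(u_{k-1}-\eta\nabla\Phi_k(u_{k-1})+g_k\big),\qquad \|g_k\|\le y_k+n_k .
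\end{equation}

\medskip\noindent(\emph{Part 1.b: The controller.})
The projection inequality and the optimality of $u_k^*$ give
\begin{equation}\label{eq:vi}
\ip{s_k+\eta\nabla\Phi_k(u_{k-1})-g_k}{v_k}\le0\le\eta\ip{\nabla\Phi_k(u_k^*)}{v_k}.
\end{equation}
The map $\nabla\Phi_k-\frac{\ell+\mu}2\,\mathrm{id}$ is $\frac{\ell-\mu}2$-Lipschitz on $\U_c$, because the Hessians of mollifications of $\Phi_k$ lie between $\mu I$ and $\ell I$. Therefore
\begin{equation}\label{eq:basic}
\rho_k^2\le\alpha\ip{v_k}{\tilde v_k}+\chi\rho_k\tilde\rho_k+\rho_k\|g_k\|.
\end{equation}
For $a>0$ put $\chi_a=\chi+|\alpha-a|$ and split $\alpha=a+(\alpha-a)$. Apply $2\ip{v_k}{\tilde v_k}=\rho_k^2+\tilde\rho_k^2-\delta_k^2$ to the first part and Cauchy--Schwarz to the second. This yields
\begin{equation}\label{eq:step}
(2-a)\rho_k^2+a\delta_k^2\le a\tilde\rho_k^2+2\chi_a\rho_k\tilde\rho_k+2\rho_k\|g_k\|.
\end{equation}
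The derivation is valid for any vector $g_k$ in the update \eqref{eq:inexact}. The term $a\delta_k^2$ will pay for the transient that the step excites.

\medskip\noindent(\emph{Part 1.c: The root $\lambda_\star$.})
With $\delta=2\sin(\theta/2)\in[0,2]$,
\[
F(1,\theta)=1-\eta\mu+\eta\beta\delta-\alpha\delta^2/2 .
\]
The maximum is at $\delta=\eta\beta/\alpha$ if $\eta\beta\le2\alpha$, and at $\delta=2$ otherwise. In both cases
\begin{equation}\label{eq:F1}
F(1)=1-\eta\mu_\eta .
\end{equation}
The function $\eta\mapsto\mu_\eta$ is continuous and strictly decreasing, and equals $\mu-\beta$ where its two branches meet. Its zero is thus given by $2/\eta=\ell+\mu+\beta^2/\mu$ if $\beta\ge\mu$, and by $2/\eta=\ell+2\beta$ otherwise. So $\mu_\eta>0$ if and only if $\eta<\eta_\star$.

Next,
\[
\frac{|\lambda e^{i\theta}-1|^2}{(\lambda-c)^2}=\frac{(1-\lambda)^2}{(\lambda-c)^2}+\frac{2\lambda(1-\cos\theta)}{(\lambda-c)^2}
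\]
is nonincreasing in $\lambda\in(c,1]$. Hence $F$ is continuous and nonincreasing, and $F(\lambda)\to\infty$ as $\lambda\downarrow c$. Since $F(1)<1$, the root $\lambda_\star$ exists and is unique.

\medskip\noindent(\emph{Part 2.a: The rate.})
Write $\lambda=\lambda_\star$ and $B=B_\lambda$. Let $t_*$ maximize $\alpha t+B\sqrt{1+\lambda^2-2\lambda t}$ over $[-1,1]$, and set
\[
D=\sqrt{1+\lambda^2-2\lambda t_*}>0,\quad a=\frac{\lambda B}{D},\quad J=\frac{BD}{\lambda},\quad P=\frac a{\lambda^2}+\frac{\chi_a}\lambda,\quad Q=\frac1{\lambda(\lambda-c)J}.
\]
The derivative of the maximized function at $t_*$ is $\alpha-a$, so optimality gives $(\alpha-a)t_*=|\alpha-a|$. The equation $F(\lambda)=\lambda$ then reads $\lambda=at_*+\chi_a+BD$. Multiply it by $2/\lambda$, and use $2\lambda t_*=1+\lambda^2-D^2$ and $aD^2/\lambda^2=J$, to get
\[
2-a-\chi_a/\lambda-J=P .
\]

Suppose first that $\|g_k\|\le y_k$. Insert $2\rho_k\tilde\rho_k\le\rho_k^2/\lambda+\lambda\tilde\rho_k^2$ and $2\rho_ky_k\le J\rho_k^2+y_k^2/J$ into \eqref{eq:step}:
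\[
P\rho_k^2+a\delta_k^2\le\lambda^2P\tilde\rho_k^2+y_k^2/J .
\]
Since $y_{k+1}=cy_k+(\lambda-c)B\delta_k$, Cauchy--Schwarz gives $y_{k+1}^2\le\lambda\big(cy_k^2+(\lambda-c)B^2\delta_k^2\big)$. As $B^2=aJ$, this is
\[
Qy_{k+1}^2\le\frac{c\,y_k^2}{(\lambda-c)J}+a\delta_k^2 .
\]
Adding the last two displays cancels $\delta_k$:
\begin{equation}\label{eq:contract}
P\rho_k^2+Qy_{k+1}^2\le\lambda^2\big(P\tilde\rho_k^2+Qy_k^2\big).
\end{equation}

In general, write $g_k=g'+g''$ with $\|g'\|\le y_k$ and $\|g''\|\le n_k$. The update computed with $g'$ alone satisfies \eqref{eq:contract} and lies within $n_k$ of $u_k$. Restoring $g''$ thus changes $\rho_k$ by at most $n_k$, and $y_{k+1}$ by at most $(\lambda-c)Bn_k$. Moreover,
\[
\frac QP(\lambda-c)^2B^2=\frac{(\lambda-c)a}{\lambda P}\le\lambda(\lambda-c)\le1 .
\]
By the triangle inequality, $W_k=(\rho_k^2+Qy_{k+1}^2/P)^{1/2}$ satisfies
\begin{equation}\label{eq:W}
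W_k\le\lambda(W_{k-1}+\Delta_k)+\sqrt2\,n_k,\qquad W_0=\rho_0 .
\end{equation}

From $F(\lambda,\pi/2)\le\lambda$ we get $B\le\lambda/\sqrt{1+\lambda^2}\le1/\sqrt2$. Consequently
\[
\sqrt2\,\eta\ell_x\ell_h\sum_{j=1}^k\lambda^{k-j}c^j\le\sqrt2B\lambda^k/\ell_h\le\lambda^k/\ell_h .
\]
Iterating \eqref{eq:W} now gives $\rho_k+\Delta\le\lambda^kz_0+E$, which proves \eqref{eq:ubound}. It also gives $\delta_j\le\rho_j+\tilde\rho_j\le2(\lambda^{j-1}z_0+E)$. By Part~1.a,
\begin{equation}\label{eq:X}
\|\tilde x_k\|\le c^k\ell_hz_0+\bar\omega+2\ell_hz_0\frac{\lambda^k-c^k}{\lambda-c}+\frac{2\ell_hE}{1-c}\le X_k .
\end{equation}
Together with \eqref{eq:hold} and the Lipschitz bound on $h_u$, this proves \eqref{eq:xbound}.

\medskip\noindent(\emph{Part 2.b: The gains.})
Now take
\[
a=\max\{\alpha,\eta\beta/2\},\qquad \gamma=1-a-\chi_a,\qquad \gamma_0=\frac{(\eta\beta)^2}{2a},\qquad \kappa=\gamma-\gamma_0 .
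\]
If $a=\alpha$, then $\gamma=\eta\mu$. Otherwise $\gamma=2-\eta\ell-\eta\beta$ and $\gamma_0=\eta\beta$. In both cases $\kappa=\eta\mu_\eta$, so $0<\kappa<\gamma<1$. From \eqref{eq:step} and $2\rho_k\tilde\rho_k\le\rho_k^2+\tilde\rho_k^2$,
\begin{equation}\label{eq:g1}
(1+\gamma)\rho_k^2+a\delta_k^2\le(1-\gamma)\tilde\rho_k^2+2\rho_k(y_k+n_k).
\end{equation}
Let $Y_k=y_k^2/(2\gamma_0(1-c))$. Since $y_{k+1}=cy_k+(1-c)\eta\beta\delta_k$, convexity of the square gives $Y_{k+1}\le cY_k+a\delta_k^2$. For $t\ge0$, use $2\rho_ky_k\le(2\gamma_0+t)\rho_k^2+y_k^2/(2\gamma_0+t)$ in \eqref{eq:g1}. With $m_t=(1-c)t/(2\gamma_0+t)$, we obtain
\begin{equation}\label{eq:g2}
(1-\gamma+2\kappa-t)\rho_k^2+Y_{k+1}\le(1-\gamma)\tilde\rho_k^2+(1-m_t)Y_k+2\rho_kn_k .
\end{equation}
We will also use the elementary inequality
\begin{equation}\label{eq:elem}
(1-\gamma)(2Rs+s^2)\le2Rs\qquad\text{for }0\le s\le\gamma R .
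\end{equation}

To prove \eqref{eq:rms}, let $R$, $\bar n$ and $\bar\Delta$ be the root mean squares of $\rho_k$, $n_k$ and $\Delta_k$ over $1\le k\le N$. Put $s=\bar\Delta+\rho_0/\sqrt N$, so that the root mean square of $\tilde\rho_k$ is at most $R+s$. Summing \eqref{eq:g2} with $t=0$ and using $Y_1=0$ gives
\[
2\kappa R^2\le(1-\gamma)(2Rs+s^2)+2R\bar n .
\]
If $s\le\gamma R$, then \eqref{eq:elem} gives $\kappa R\le s+\bar n$. If $s>\gamma R$, the same bound is immediate. Letting $N\to\infty$ proves \eqref{eq:rms}.

To prove \eqref{eq:peak}, let $R=\limsup\rho_k<\infty$ and $G=\Delta+\eta\ell_x\ell_h(\varepsilon+\bar\omega)$. Suppose that $\kappa R>5G$. Then $\Delta\le\gamma R$, and \eqref{eq:elem} gives
\begin{equation}\label{eq:g3}
(1-\gamma)\tilde\rho_k^2+2\rho_kn_k\le(1-\gamma)\rho_{k-1}^2+2RG+o(1).
\end{equation}
Take $t=8\kappa/5$, $A=1-\gamma+2\kappa/5$ and $m=\min\{2\kappa/(5A),m_t\}$. By \eqref{eq:g2} and \eqref{eq:g3}, the quantity $Z_k=A\rho_k^2+Y_{k+1}$ satisfies $Z_k\le(1-m)Z_{k-1}+2RG+o(1)$. Hence $\limsup Z_k\le2RG/m$.

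If $m=2\kappa/(5A)$, this gives $\kappa R\le5G$, a contradiction. Otherwise $m=m_t\ge4(1-c)\kappa/(5\gamma)$, because $2\gamma_0+t\le2\gamma$. Then
\[
\limsup y_k^2\le5\gamma_0\gamma RG/\kappa\le\gamma_0\gamma R^2\le(\gamma-\kappa/2)^2R^2 .
\]
Taking upper limits in \eqref{eq:g1} and using \eqref{eq:g3}, we find $\gamma R\le(\gamma-\kappa/2)R+G$. So $\kappa R\le2G$, again a contradiction.

\medskip\noindent(\emph{Part 2.c: Confinement.})
Let $\bar X$ be the minimum in (iii). Then $\|\tilde x_0\|\le\bar X<r_{\rm tr}$, so $x_0\in\Xtr$. Suppose the solution lies in $\Xtr$ on $[0,k\tau]$. Then \eqref{eq:e} and \eqref{eq:X} hold up to index $k$. Since also $\delta_j\le\operatorname{diam}\U_c$, we get $\|\tilde x_k\|\le\bar X$. By \eqref{eq:hold}, during the next period the distance from $x(t)$ to $\Xeq$ stays at most $K\bar X+\omega<r_{\rm tr}$. The solution therefore continues in the compact set $\Xtr$ up to time $(k+1)\tau$. Induction completes the proof. \qed

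\subsection*{Proof of Theorem~\ref{thm:conv}}

Assume first that $c<1$. Let $\lambda\in(c,1]$ and $\theta\in[0,\pi]$ with $(\lambda,\theta)\ne(1,0)$. Let $R>0$ and $\varepsilon\ge0$ satisfy
\begin{equation}\label{eq:balance}
R\big(\lambda-F(\lambda,\theta)\big)=\eta\ell_x\ell_h\varepsilon,\qquad \varepsilon=0\ \text{ if }\lambda<1 .
\end{equation}
We construct an instance with a solution whose input alternates between the two edges of a wedge of angle $\theta$ and has norm $R\lambda^k$.

\medskip\noindent(\emph{Part 1: The trajectory and the plant.})
Let $S=\diag(1,-1)$ and
\[
\xi_k=S^k\big(\cos\tfrac\theta2,\ \sin\tfrac\theta2\big),\qquad \nu_k=S^k\big(\sin\tfrac\theta2,\ -\cos\tfrac\theta2\big).
\]
The pair $\xi_k,\nu_k$ is orthonormal, and $\xi_{k-1}=\cos\theta\,\xi_k+\sin\theta\,\nu_k$. Define
\[
\U_c=\{u\in\R^2:\ \ip{\nu_0}{u}\ge0,\ \ip{\nu_1}{u}\ge0,\ \|u\|\le\max\{1,R\}\},
\]
and let $\U$ be an open ball containing it. Let $T\in\R^{3\times2}$ append a zero coordinate, and put $h(u,w)=\ell_hTu+w$. With $w\equiv0$, the intended solution is
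\begin{equation}\label{eq:traj}
u_k=R\lambda^k\xi_k,\qquad \tilde x_k=-\frac{\ell_h\lambda}{\lambda-c}Ts_k,\qquad e_k=\tilde x_k+\ell_hTs_k=-\frac{\ell_hc}{\lambda-c}Ts_k .
\end{equation}
Here $s_0$ is defined by extending the formula for $u_k$ to $k=-1$. We have $u_k\in\U_c$ for $k\ge0$, $s_{k+1}=\lambda Ss_k$, and $\delta_k=R\lambda^{k-1}|\lambda e^{i\theta}-1|>0$.

Choose a skew-symmetric $\Omega$ with $e^{\tau\Omega}=\diag(1,-1,-1)$, so that $e^{\tau\Omega}T=TS$. Choose a smooth nondecreasing function $\vartheta$ that equals $d_1$ on $[0,c]$ and $d_2$ on $[1,\infty)$. Choose a smooth positive function $\mathcal N$ on $\R^2$, constant outside a compact set, with $\mathcal N(u_k)=\|\tilde x_k\|$ for $0\le k\le k_0$. This is possible for $\lambda<1$ because the points $u_k$ are distinct. For $\lambda=1$ we take $\mathcal N$ constant, which works for all $k$. With $\tilde x=x-h(u,w)$ and $\varsigma=\|\tilde x\|/\mathcal N(u)$, set
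\[
f(x,u,w)=\Omega\tilde x-\frac{d_3\,\tilde x}{2+\varsigma\vartheta'(\varsigma)/\vartheta(\varsigma)},\qquad V=\vartheta(\varsigma)\|\tilde x\|^2 .
\]
The field $f$ is smooth and globally Lipschitz, since it coincides with a linear field outside $c\le\varsigma\le1$. For constant $u$ and $w$, direct differentiation gives $\dot V=-d_3V$. For varying $w$, the additional term is at most a constant times $\|\dot w\|$ on bounded sets. So Assumptions~\ref{as:h} and~\ref{as:V} hold for any bounded $\W$, with a linear $\sigma_w$. If $d_1=d_2$, then $f$ is linear and does not depend on $\mathcal N$.

Over one period with constant $u$ and $w$, the strictly increasing function $\varsigma^2\vartheta(\varsigma)$ is multiplied by $e^{-d_3\tau}$. Starting from $\varsigma=1$, it moves from $d_2$ to $d_2e^{-d_3\tau}=c^2\vartheta(c)$, so the period ends with $\varsigma=c$. The plant therefore maps $\tilde x_k$ to $ce^{\tau\Omega}\tilde x_k$, which is the vector $e_{k+1}$ in \eqref{eq:traj}.

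\medskip\noindent(\emph{Part 2: The costs and the perception map.})
Let $O_k$ be the identity if $s_k/\delta_k=\xi_k$, and otherwise the reflection that exchanges these two unit vectors. The sequence $O_k$ has period two. With $\Theta=\max\{1,R\}/\eta$, define
\begin{gather*}
\Phi_k(u)=\tfrac12u^\top\diag(\mu,\ell)u+\Theta\ip{\nu_k}{u},\qquad \psi_k(x)=\tfrac{\ell_x}2x^\top TO_kT^\top x,\\
\phi_k(u)=\Phi_k(u)-\psi_k(\ell_hTu).
\end{gather*}
Assumption~\ref{as:cost} holds, and $u_k^*=0$ because $\ip{\nu_k}{u}\ge0$ on $\U_c$.

Let $q$ be the identity. If $\varepsilon=0$, let $\hat p$ be the identity too. If $\varepsilon>0$, then $\lambda=1$ and $x_k$ alternates between two points. They are distinct, since $x_k-x_{k-1}=-\ell_h\frac{1+c}{1-c}Ts_k$. We can therefore choose a smooth $\hat p$ with $\|\hat p(x)-x\|\le\varepsilon$ everywhere and $\hat p(x_k)=x_k-\varepsilon Ts_k/\delta_k$.

Since $I-\eta\diag(\mu,\ell)=\alpha I+\chi S$, along \eqref{eq:traj} we have
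\[
u_{k-1}-\eta\Psi_k(u_{k-1},\hat x_k)=(\alpha I+\chi S)u_{k-1}+(B_\lambda\delta_k+\eta\ell_x\ell_h\varepsilon)\xi_k-\eta\Theta\nu_k .
\]
By \eqref{eq:balance}, the $\xi_k$-component of this vector is $R\lambda^{k-1}F(\lambda,\theta)+\eta\ell_x\ell_h\varepsilon=R\lambda^k$. Its $\nu_k$-component is $\alpha R\lambda^{k-1}\sin\theta-\eta\Theta\le0$. As $-\nu_k$ is an outward normal to $\U_c$ at $u_k$, its projection is $u_k$.

So \eqref{eq:traj} solves the closed loop for $k\le k_0$, and for all $k$ if $\lambda=1$ or $d_1=d_2$. Its initial error is $z_0=R\big(1+|\lambda e^{i\theta}-1|/(\lambda-c)\big)$. The whole solution is bounded, because $\U_c$ is compact and \eqref{eq:hold} holds globally when $w\equiv0$. Take $\W_c$ to be a ball about the origin that contains the state trajectory, and $\W$ a larger open ball. Then the solution lies in $\Xeq$ and is confined.

\medskip\noindent(\emph{Part 3: Choice of parameters.})
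For (ii), take $\lambda=\lambda_\star$, a maximizer $\theta$ of $F(\lambda_\star,\cdot)$, and $\varepsilon=0$.

For (iii), take $\lambda=1$, a maximizer $\theta$ of $F(1,\cdot)$, and $R=\ell_x\ell_h\varepsilon/\mu_\eta$. By Part~1.c of the previous proof, $\theta>0$ and \eqref{eq:balance} holds.

For (i) with $c<1$, we have $\eta\ge\eta_\star$, so $F(1)\ge1$ by \eqref{eq:F1}. Since $F(1,0)=1-\eta\mu<1$, some $\theta>0$ has $F(1,\theta)=1$. Take this $\theta$, $\lambda=1$ and $\varepsilon=0$.

For (i) with $c\ge1$, choose $d_2'\in[d_1,d_2)$ so that the corresponding constant $c'$ is slightly below $1$. The threshold $\eta_\star$ tends to $0$ as $c'\uparrow1$, so we can make it at most $\eta$. The preceding case gives an instance for $d_2'$, and this is also an instance for $d_2$.

\medskip\noindent(\emph{Part 4: Remark~\ref{rem:split}.})
Write $\phi_k(u)=\ip{a_k}{\mathbf m(u)}$, where $\mathbf m(u)\in\R^5$ lists the monomials of degrees one and two. For $\iota>0$, append the states
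\[
\dot x'=-\tfrac{d_3}2\big(x'-\iota\,\mathbf m(u)-w'\big),\qquad w'\equiv0 .
\]
Add $d_1\|x'-\iota\,\mathbf m(u)-w'\|^2$ to $V$, add $\ip{a_k}{x'}/\iota$ to $\psi_k$, and replace $\phi_k$ by zero. Then $\Phi_k$, $\Psi_k$, $\ell_x$ and $d_1,d_2,d_3$ are unchanged. The Lipschitz constant of $h_u$ on the bounded set $\U$ grows by $O(\iota)$. \qed

\subsection*{Proof of Theorem~\ref{thm:extra}}

In each case we bound $\rho_k+\|\tilde x_k\|$ using only the solution up to time $k\tau$. This suffices because $\|x_k-x_k^*\|\le\|\tilde x_k\|+\ell_h\rho_k$. For small data, the induction of Part~2.c then keeps $K\|\tilde x_j\|+\omega<r_{\rm tr}$ for every $j$ and gives confinement. The letter $C$ denotes constants that may change from line to line.

\medskip\noindent(\emph{Part 1: Any sampling period.})
Compare $x(t)$ with the solution that starts from $x_i$ at time $i\tau$ and keeps the input $u_i$. By \eqref{eq:hold} and the induction hypothesis, the comparison solution stays in $\Xtr$. The two solutions agree for one period. Gronwall's inequality then gives, for $0\le p\le M$,
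\[
\|\tilde x_{i+p}\|\le Ke^{-d_3p\tau/2}\|\tilde x_i\|+\omega+\Lambda\sum_{j=i+1}^{i+p}\delta_j .
\]
Apply this backward from $k$ in blocks of length $M$, with one shorter block starting at time zero. With $\bar c=c_M^{1/M}$, we obtain
\[
\|\tilde x_k\|\le\frac K{c_M}\bar c^{\,k}\|\tilde x_0\|+\frac\omega{1-c_M}+\frac\Lambda{c_M}\sum_{j=1}^k\bar c^{\,k-j}\delta_j .
\]
Since $\|e_k\|\le c\|\tilde x_{k-1}\|+\omega$, the representation \eqref{eq:inexact} holds with $n_k\le C(\varepsilon+\omega+\bar c^{\,k}z_0)$ and with $(c,b)$ replaced by $\big(\bar c,\ \ell_x\ell_hc\Lambda/(c_M\bar c)\big)$ in the definition of $y_k$. This replacement turns $\beta$ into $\bar\beta$. The derivation of \eqref{eq:W} used the plant only through \eqref{eq:inexact}, so \eqref{eq:W} holds for some $\lambda\in(\bar c,1)$. Iterating it bounds $\rho_k$ and $\delta_k$, and the last display then bounds $\|\tilde x_k\|$.

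\medskip\noindent(\emph{Part 2.a: Estimates common to (ii) and (iii).})
In (ii) we may take $\ell=\ell_u+b$. In both cases $\eta\ell<2$, so $c_P:=|\alpha|+\chi<1$, and \eqref{eq:basic} gives $\rho_k\le c_P\tilde\rho_k+y_k+n_k$. Fix $\lambda_0\in(\max\{c,c_P\},1)$. For $\lambda\in[\lambda_0,1)$ and $N\ge1$, write
\[
\wn{a}=\Big(\sum_{k=1}^N\lambda^{-2k}\|a_k\|^2\Big)^{1/2},\qquad D=\wn{\delta},\qquad I_N=z_0+\mathcal I\,\wn{1},
\]
where $\mathcal I$ is the input quantity in the statement. Below, $C$ is independent of $N$ and $\lambda$. Part~1.a of the first proof and Young's convolution inequality give
\[
\wn{y}\le B_\lambda D,\qquad \wn{n}\le CI_N,\qquad \wn{\tilde x}\le\frac{\ell_h\lambda}{\lambda-c}D+CI_N .
\]
Also $\wn{\tilde\rho}\le\wn{\rho}/\lambda+CI_N$. Since $c_P<\lambda_0$, it follows that $\wn{\rho}+\wn{\tilde\rho}\le C(D+I_N)$.

We will show that
\begin{equation}\label{eq:goal}
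m(\lambda)D^2\le C(1-\lambda)D^2+CI_N(D+I_N)
\end{equation}
for a continuous function $m$ with $m(1)>0$. Fixing $\lambda$ close to $1$ then gives $D\le CI_N$, and hence $\rho_N+\|\tilde x_N\|\le C\lambda^NI_N$. This is the required bound, because $\lambda^N\wn{1}\le(1-\lambda^2)^{-1/2}$.

\medskip\noindent(\emph{Part 2.b: Convex costs.})
A convex function $\varphi$ on $\R^n$ with an $L$-Lipschitz gradient satisfies $L\ip{\nabla\varphi(a)-\nabla\varphi(a^*)}{a-a^*}\ge\|\nabla\varphi(a)-\nabla\varphi(a^*)\|^2$ \cite[Theorem~2.1.5]{nesterov}. Completing the square gives
\[
\ip{\nabla\varphi(a)-\nabla\varphi(a^*)}{a'-a^*}\ge-\tfrac L4\|a-a'\|^2 .
\]
Apply this to $\phi_k$ at $(a,a',a^*)=(u_{k-1},u_k,u_k^*)$ and to $\psi_k$ at $(x_k,h(u_k,w_k),x_k^*)$. Since $H$ is constant and $Hv_k=h(u_k,w_k)-x_k^*$, inequality \eqref{eq:vi} yields
\[
\rho_k^2+\delta_k^2\le\tilde\rho_k^2+\tfrac\eta2\big(\ell_u\delta_k^2+\ell_x\|\tilde x_k\|^2\big)+2\eta\ell_x\ell_h\varepsilon\rho_k .
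\]
The weighted sum of these inequalities gives \eqref{eq:goal} with $m(\lambda)=1-\frac\eta2\big(\ell_u+b\lambda^2/(\lambda-c)^2\big)$.

\medskip\noindent(\emph{Part 2.c: Slowly varying gradients.})
Let $G_k=\eta(\Phi_k(u_k)-\Phi_k(u_k^*))\ge0$. The function $\Phi_k-\Phi_{k-1}$ is $\Gamma$-Lipschitz on $\U_c$, so $\eta(\Phi_k(u_{k-1})-\Phi_k(u_k^*))\le G_{k-1}+\eta\Gamma\tilde\rho_k$. The descent lemma and the projection inequality tested at $u_{k-1}$ then give
\[
G_k+(1-\eta\ell/2)\delta_k^2\le G_{k-1}+\eta\Gamma\tilde\rho_k+(y_k+n_k)\delta_k .
\]
By convexity and \eqref{eq:vi},
\[
G_k\le\eta\ip{\nabla\Phi_k(u_k)}{v_k}\le(3\delta_k+y_k+n_k)\rho_k .
\]
Hence $\Sigma:=\sum_{k=1}^N\lambda^{-2k}G_k\le C(D+I_N)^2$. Since $y_1=0$, we also have $G_1+\delta_1^2\le CI_N^2$. Finally,
\[
\sum_{k=2}^N\lambda^{-2k}(G_{k-1}-G_k)\le(\lambda^{-2}-1)\Sigma+\lambda^{-2}G_1 .
\]
The weighted sum over $2\le k\le N$ therefore gives \eqref{eq:goal} with $m(\lambda)=1-\eta\ell/2-B_\lambda$.

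\medskip\noindent(\emph{Part 3: Sharpness.})
For (iii), $\eta=2/(\ell+2\beta)$ means $F(1,\pi)=1$. Use the construction of Theorem~\ref{thm:conv} with $\lambda=1$, $\theta=\pi$ and $\varepsilon=0$. Then $\nu_k=(1,0)$ and $O_k=I$ for all $k$, so the costs are constant.

For (ii), keep the plant, the input set and the trajectory \eqref{eq:traj}, with $\lambda=R=1$, $\varepsilon=0$ and a small $\theta>0$. Then $x_k=\ell_hT\zeta_k$, where in this paragraph
\[
\zeta_k=\Big(1-\frac{1-\cos\theta}{1-c}\Big)\xi_k+\frac{\sin\theta}{1-c}\,\nu_k .
\]
For $z\in\{\xi_{k-1},\zeta_k\}$, let $P_k(z)$ be the orthogonal projector onto the span of $z/\|z\|-\xi_k$. It satisfies $\ip{\xi_k}{P_k(z)z}=-\frac12(\|z\|-\ip{\xi_k}{z})$. For $t\in[0,1]$ put $P_k^t(z)=(1-t)P_k(z)+tI$ and
\[
\phi_k(u)=\tfrac{\ell_u}2u^\top P_k^t(\xi_{k-1})u+\Theta\ip{\nu_k}{u},\qquad \psi_k(x)=\tfrac{\ell_x}2x^\top TP_k^t(\zeta_k)T^\top x .
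\]
These costs are convex and have the required Lipschitz constants. The $\xi_k$-component of $u_{k-1}-\eta\Psi_k(u_{k-1},x_k)$ is independent of $k$ and $\Theta$, and is affine in $t$. At $t=0$ it equals
\[
1+\frac{\theta^2}4\Big(\eta\Big(\ell_u+\frac b{(1-c)^2}\Big)-2\Big)+O(\theta^4),
\]
which exceeds $1$ for small $\theta$. At $t=1$ it equals $1-\eta(\ell_u+b)+O(\theta^2)<1$. So it equals $1$ for some $t\in(0,1)$. For large $\Theta$ the $\nu_k$-component is negative, and the projection is $u_k=\xi_k$. Thus \eqref{eq:traj} is a periodic solution, while $\Phi_k$ is $t(\ell_u+b)$-strongly convex with minimizer $0$ on $\U_c$. \qed

\end{document}
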